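# Normal Priors Suffice: Dimension-Free Efficiency of Posterior Mean Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Posterior mean screening (PMS) reduces prior knowledge to a mean vector and a covariance matrix, and so replaces a fully Bayesian analysis by linear algebra. We study how much is lost by this reduction. For every log-concave prior, design and noise level, the prediction risk of the PMS statistic is within a universal constant of the Bayes risk, whatever the number of predictors. For a general quadratic loss, the efficiency of PMS is controlled by a single ratio: the degrees of freedom of the fit divided by the effective rank of the loss. The worst-case efficiency tends to one exactly when this ratio tends to zero, and is bounded away from zero exactly when it is bounded. We extend the result to random designs, estimated prior moments and generalized linear models. For an arbitrary prior on the active set with log-concave slabs, an ensemble of PMS statistics satisfies a screening oracle inequality whose remainder involves neither the dimension nor the number of models. The proofs rest on a smoothing inequality for entropy, which we derive from the work of Klartag and Lehec on the thin-shell problem.

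**Key words and phrases:** Bayes risk, linear regression, log-concave prior, posterior mean screening, prior knowledge, slicing problem.

## 1. Introduction

Imaging and genetic studies record far more predictors than subjects, and their analysis usually begins by discarding most of the predictors. Sure independence screening (Fan and Lv (2008)) does so with marginal correlations, and the high-dimensional ordinary least squares projection (Wang and Leng (2016)) with a generalized inverse of the design. Neither uses what is already known about the coefficients. He and Kang (2022) proposed posterior mean screening (PMS), which expresses such knowledge as a normal prior and ranks the predictors by the posterior mean.

Much of the knowledge available in neuroimaging is not of normal form. Effects may have known signs, be ordered across regions, or have small total variation. The Bayesian lasso and its fused and group versions (Park and Casella (2008); Kyung et al. (2010)) describe some of these features. All these priors are log-concave, and they remain so when combined with each other or with convex constraints. Their posterior means are integrals over tens of thousands of dimensions. The question is whether that computation can achieve much more than PMS with the same first two moments.

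PMS is a linear Bayes estimator in the sense of Hartigan (1969). Linear rules are nearly minimax over orthosymmetric, quadratically convex sets (Donoho, Liu and MacGibbon (1990)), but less is known about their Bayes efficiency. Gribonval, Cevher and Davies (2012) showed that independent Laplace coefficients are not compressible under Gaussian designs. Marsiglietti and Kostina (2018) compared the rate-distortion functions of log-concave and normal laws. Aras et al. (2019) gave Cramér–Rao-type bounds that avoid the Fisher information of a log-concave prior. Li and Zadik (2026) related Bayes risks in the normal means model to functional inequalities. The closest result comes from convex geometry. When the design and the prior covariance are both the identity, a lower bound of order $p$ on the Bayes risk follows from Guan (2024). It is a step in the solution of Bourgain's slicing problem by Klartag and Lehec (2025a).

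A simple example shows that PMS can be very inefficient. Give $(\beta_0,\beta_1,\ldots,\beta_n)$ the log-concave density proportional to

$$
e^{-\beta_0}\,I\{\|(\beta_1,\ldots,\beta_n)\|\le\beta_0\},\tag{1.1}
$$

and observe $\beta_1,\ldots,\beta_n$ with negligible noise. These are uncorrelated with $\beta_0$, so PMS estimates $\beta_0$ with mean squared error $n+1$. The Bayes rule has mean squared error one.

In this work, we show that such gains are confined to a number of directions comparable to the degrees of freedom of the fit, which is at most $n$. This holds for every design and every log-concave prior, with constants that do not depend on $p$. As a result, PMS is efficient up to a constant for prediction. We then treat sparse priors, which are not log-concave, through mixtures.

Section 2 states the main result and discusses its sharpness. Section 3 considers random designs and estimated moments. Section 4 treats priors on selection, and Section 5 general likelihoods. Section 6 is a discussion. All proofs are in the Supplementary Material that follows it.

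## 2. Efficiency of Posterior Mean Screening

### 2.1. Notation and model specification

Throughout, $c$ and $C$ are positive universal constants whose values may change. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_W^2=u^{\mathrm T}Wu$. A law is log-concave if it has a density $e^{-\psi}$ on its affine hull, with $\psi$ convex. It is isotropic if it has mean zero and identity covariance.

We consider the model

$$
Y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim \mathrm N(0,I_n),\tag{2.1}
$$

where $X\ne0$ is a fixed $n\times p$ matrix, $\sigma>0$, and $\beta\sim\pi$ is independent of $\varepsilon$. The main result needs one condition.

*A1.* The prior $\pi$ is log-concave, with mean $\mu$ and covariance $\Lambda$.

We take $\Lambda$ to be nonsingular, since otherwise one can work on the affine hull of $\pi$. The PMS statistic and the Bayes statistic are

$$
\hat\beta^{\rm PMS}=\mu+\Lambda X^{\mathrm T}(X\Lambda X^{\mathrm T}+\sigma^2I_n)^{-1}(Y-X\mu),\qquad \hat\beta^{\rm B}=\mathrm E(\beta\mid Y).\tag{2.2}
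$$

Let $J=X^{\mathrm T}X/\sigma^2$. Under $\pi$, their mean squared error matrices are

$$
K=(\Lambda^{-1}+J)^{-1},\qquad B=\mathrm E\,\mathrm{Cov}(\beta\mid Y),
$$

and $K-B$ is the covariance of $\hat\beta^{\rm B}-\hat\beta^{\rm PMS}$. The degrees of freedom of PMS are $d=\mathrm{tr}(JK)\le n$.

For the loss $\|\cdot\|_W^2$, with $W\succeq0$ nonzero, define

$$
\mathrm{eff}=\frac{\mathrm{tr}(WB)}{\mathrm{tr}(WK)},\qquad r=\frac{\mathrm{tr}(WK)}{\|K^{1/2}WK^{1/2}\|},\qquad \rho=\frac dr.
$$

Thus $\mathrm{eff}\le 1$ is the smallest risk of any procedure divided by the risk of PMS. The effective rank $r$ counts the directions over which the loss of PMS is spread. The ratio $\rho$ can be computed from $X$, $\sigma$, $\Lambda$ and $W$.

### 2.2. Main result

**Theorem 1** (Efficiency of PMS)**.** *Under Condition A1, for all $n$, $p$, $X$, $\sigma$ and $W$,*

$$
\mathrm{eff}\ \ge\ \frac{c}{(1+\rho)^4}\qquad\text{and}\qquad \mathrm{eff}\ \ge\ 1-C\rho\log^{C}(e+1/\rho).
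$$

Theorem 1 requires no eigenvalue condition on the design, and no symmetry, independence or smoothness of the prior. For example, let $W=I_p$ with $p>n$, and let $\Lambda$ have condition number $\kappa_0$. Then $\rho\le\kappa_0n/(p-n)$, so the efficiency tends to one for every design whenever $\kappa_0n/p\to0$. For the prediction loss, $\rho\le1$ always holds, which gives the following.

**Corollary 1** (Prediction)**.** *Under Condition A1,*

$$
c\,\sigma^2d\ \le\ \mathrm E\|X(\hat\beta^{\rm B}-\beta)\|^2\ \le\ \mathrm E\|X(\hat\beta^{\rm PMS}-\beta)\|^2=\sigma^2d.
$$

Screening uses the statistics one coordinate at a time. The next result bounds the number of coordinates at which the two statistics differ appreciably.

**Corollary 2** (Individual Screening Statistics)**.** *Assume Condition A1, and let $\kappa$ be the largest eigenvalue of the prior correlation matrix. For $0<\delta<1$, the number of indices $j$ with*

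$$
\mathrm E(\hat\beta_j^{\rm B}-\hat\beta_j^{\rm PMS})^2\ge\delta K_{jj}
$$

*is at most $C\kappa d\,\delta^{-1}\log^C(e/\delta)$.*

For fixed $\kappa$ and $\delta$, there are $O(n)$ such predictors, however large $p$ is.

### 2.3. Sharpness

**Proposition 1.** *Let $m\ge1$ be an integer. Under Condition A1, there are problems with $\rho\le m$ and efficiency arbitrarily close to $1/(1+m)$. There are also problems with $\rho\le1/m$ and efficiency arbitrarily close to $1-1/(2m)$.*

Hence the worst-case efficiency tends to one if and only if $\rho\to0$, and the second bound in Theorem 1 is sharp up to its logarithmic factor. The worst-case efficiency is bounded away from zero if and only if $\rho$ is bounded, and it decays polynomially as $\rho\to\infty$.

Some deep geometric input is unavoidable. We show in Section S3 that Corollary 1 itself implies the slicing theorem.

## 3. Random Designs and Estimated Prior Moments

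### 3.1. Random designs

Suppose the rows of $X$ are independent $\mathrm N(0,\Sigma)$ vectors, independent of $(\beta,\varepsilon)$, where $\Sigma$ is any positive-definite matrix. Let $R_n^{\rm PMS}$ and $R_n^{\rm B}$ be the risks $\mathrm E\|\hat\beta-\beta\|_\Sigma^2$ of the two statistics based on $n$ observations. When $\Sigma$ is well conditioned, this loss measures the error in the coefficients themselves.

**Theorem 2** (Random Designs)**.** *Under Condition A1, for all integers $1\le l\le n$,*

$$
R^{\rm PMS}_{n+2l+1}\le C(n/l)^5R_n^{\rm B}.
$$

With any fixed percentage of additional subjects, PMS therefore matches the fully Bayesian analysis up to a constant. This holds uniformly in the signal-to-noise ratio. In particular, coefficients drawn from a log-concave prior do not permit the large savings in sample size that sparsity permits in compressed sensing, whatever their dependence structure.

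### 3.2. Prior knowledge from earlier studies

Suppose $\pi$ is unknown, but earlier studies supply draws $\beta^{(1)},\ldots,\beta^{(3m)}$ from it, independent of each other and of $(\beta,Y)$. Put

$$
\hat\Lambda=\frac1{2m}\sum_{i=1}^m(\beta^{(i)}-\beta^{(m+i)})(\beta^{(i)}-\beta^{(m+i)})^{\mathrm T},\qquad \hat\mu=\frac1m\sum_{i=1}^m\beta^{(2m+i)}.
$$

For a fixed design, let $\hat\beta$ be the PMS statistic (2.2) computed from $\hat\mu$ and $\hat\Lambda$.

**Theorem 3** (Estimated Moments)**.** *Assume Condition A1, let $0<\delta<1$, and let $m\ge Cd/\delta$. With probability at least $1-\delta$,*

$$
\mathrm E\{\|X(\hat\beta-\beta)\|^2\mid\hat\Lambda\}\le \frac C\delta\,\mathrm E\|X(\hat\beta^{\rm B}-\beta)\|^2.
$$

Thus $O(d+1)$ earlier coefficient maps suffice to compete with an oracle that knows the entire $p$-dimensional prior.

## 4. Ensemble Learning for Priors on Selection

A prior on selection first draws an active set, for instance from an Ising model or a brain atlas, and then draws the active coefficients. The following condition allows any distribution at the first stage.

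*B1.* The prior is $\pi=\int\pi_z\,w(dz)$ and has a finite second moment. Each $\pi_z$ is log-concave, with mean $\mu_z$ and possibly singular covariance $\Lambda_z$.

Let $d_z$ be the degrees of freedom for $\Lambda_z$, and let $\bar d=\int d_z\,w(dz)$. For $0<t\le1$, compute the PMS statistic of each component with noise variance $\sigma^2/t$. Average these statistics with weights proportional to

$$
w(dz)\,\mathrm N(y;\,X\mu_z,\,X\Lambda_zX^{\mathrm T}+\sigma^2I_n/t),
$$

and call the result $\hat\beta_t(y)$. For $0<\epsilon<1/2$ and an independent $G\sim\mathrm N(0,I_n)$, the ensemble statistic is

$$
\tilde\beta=\frac1\epsilon\int_{1-\epsilon}^1\mathrm E\Big\{\hat\beta_t\big(Y+\sigma\sqrt{1/t-1}\,G\big)\,\Big|\,Y\Big\}\,dt.
$$

It depends on each $\pi_z$ only through its first two moments. For screening, we add a sparse eigenvalue condition.

*B2.* Each $\pi_z$ is concentrated on a coordinate subspace of dimension at most $s$. For some $a_1,a_2>0$ and all $2s$-sparse $u$, $\;a_1n\|u\|^2\le\|Xu\|^2\le a_2n\|u\|^2$.

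Let $\widehat{\mathcal M}$ be the support of an $s$-sparse minimizer of $\|X(u-\tilde\beta)\|$. We use two benchmarks, both computed with full knowledge of $\pi$ at noise variance $\sigma^2/t$. The first is the Bayes prediction risk $R(t)$. The second is the smallest missed signal

$$
\mathcal L(t,\ell)=\inf\mathrm E\|\beta_{\mathcal M^c}\|^2,
$$

where the infimum is over all screening rules $\mathcal M$ that retain at most $\ell$ predictors.

**Theorem 4** (Oracle Inequalities for the Ensemble)**.** *Under Condition B1,*

$$
\mathrm E\|X(\tilde\beta-\beta)\|^2\le R(1-\epsilon)+\frac{C\sigma^2\bar d}{\epsilon}\le\frac C\epsilon R(1-\epsilon).\tag{4.1}
$$

*If Condition B2 also holds, then for every $\ell$,*

$$
\mathrm E\|\beta_{\widehat{\mathcal M}^c}\|^2\le\frac{4a_2}{a_1}\mathcal L(1-2\epsilon,\ell)+\frac{C\sigma^2(s+\ell)}{\epsilon\, a_1n}.\tag{4.2}
$$

The remainders contain no factor $\log p$, and no term for the number of components or the scale of the slabs. Suppose that $a_1$ and $a_2$ are fixed and that $n\mathrm E\|\beta\|^2/(s\sigma^2)\to\infty$. If some rule retaining $O(s)$ predictors misses a vanishing fraction of the signal, then so does the ensemble, at a signal-to-noise ratio larger by a factor $1+o(1)$. In this sense, replacing log-concave slabs by normal ones does not move the screening threshold.

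## 5. Beyond the Linear Model

He and Kang (2022) raised generalized linear models and model-free settings as further directions. The lower bound in Corollary 1 needs only the following property of the likelihood.

*C1.* Given $\beta$, the data have law $P_\beta$. For some nonzero $J\succeq0$, $\mathrm{KL}(P_u\|P_v)\le\|u-v\|_J^2/2$ for all $u,v$ in the support of $\pi$.

For a matching upper bound, we consider canonical generalized linear models.

*C2.* Given $\beta$, the $y_i$ are independent with densities $\exp\{y\eta_i-b(\eta_i)\}$, where $\eta_i=x_i^{\mathrm T}\beta$. Almost surely, all $\eta_i$ lie in a fixed closed interval on which $0<a\le b''\le1$.

Condition C2 implies C1 with $J=X^{\mathrm T}X$. Extend $b$ beyond the interval so that $a\le b''\le1$ everywhere, and define the generalized PMS statistic

$$
\hat\beta^{\rm G}=\arg\min_u\Big[\sum_{i=1}^n\{b(x_i^{\mathrm T}u)-y_ix_i^{\mathrm T}u\}+\tfrac12\|u-\mu\|_{\Lambda^{-1}}^2\Big].
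$$

**Theorem 5** (General Likelihoods)**.** *Let $d=\mathrm{tr}\{J(J+\Lambda^{-1})^{-1}\}$. Under Conditions A1 and C1, every estimator satisfies $\mathrm E\|\hat\beta-\beta\|_J^2\ge cd$. Under Conditions A1 and C2, $\mathrm E\|\hat\beta^{\rm G}-\beta\|_J^2\le10d/a^2$.*

Up to a constant, the lower bound is the van Trees inequality with the Fisher information of the prior replaced by $\Lambda^{-1}$. That Fisher information is never smaller than $\Lambda^{-1}$, and it is infinite for a uniform prior on a convex body.

## 6. Discussion

We have shown that, for log-concave prior knowledge, the mean and covariance determine the order of the Bayes prediction risk in any dimension, and that PMS attains it. For sparse priors, the distribution of the active set must be retained, but log-concave slabs can again be reduced to two moments.

The results have limitations. They concern risks averaged over the prior, so they do not exclude large gains from non-normal priors at atypical coefficient vectors. The universal constants are not explicit. The best exponent in the first bound of Theorem 1 lies between one and four, and we have not determined it. Finally, Theorem 4 is a statistical statement: averaging over many active sets, and the sparse fit that defines $\widehat{\mathcal M}$, may be expensive to compute.

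## Supplementary Material

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The letters $G$, $G'$ and $G''$ denote standard normal vectors, independent of everything else unless stated otherwise.

### S1. Cited results

We use the standard fact that products and linear images of log-concave laws are log-concave. We also use the following three results.

**Fact 1.** *Let $Z_1,\ldots,Z_L$ be independent copies of an isotropic log-concave vector $Z\in\mathbb R^N$, and let $S_L=L^{-1/2}\sum_lZ_l$. Then $S_L$ can be coupled with a standard normal $G''$ so that $\mathrm E\|S_L-G''\|^2\le CN/L$.*

This combines known results, as follows. Klartag and Lehec (2025b) prove that $\sum_i\|z_i\|_{H^{-1}}^2\le CN$, where $z_i$ is the $i$th coordinate function and

$$
\|f\|_{H^{-1}}=\sup\{\mathrm Ef(Z)g(Z):\mathrm E\|\nabla g(Z)\|^2\le1\}.
$$

By the Riesz theorem, there is a matrix field $\tau$, called a Stein kernel, with $\mathrm EZg(Z)=\mathrm E\tau(Z)\nabla g(Z)$ and $\mathrm E\|\tau\|_F^2\le CN$. Taking $g$ linear gives $\mathrm E\tau=I$. As in Courtade, Fathi and Pananjady (2019), $\tau_L=\mathrm E\{L^{-1}\sum_l\tau(Z_l)\mid S_L\}$ is a Stein kernel for $S_L$, and $\mathrm E\|\tau_L-I\|_F^2\le CN/L$. This quantity bounds the squared Wasserstein distance to the normal law (Ledoux, Nourdin and Peccati (2015)).

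**Fact 2** (Klartag and Lehec (2025b), building on Guan (2024))**.** *There is a universal $\alpha>0$ with the following property. Let $V\in\mathbb R^k$ be isotropic and log-concave, let $t>0$, and let $A_t=\mathrm{Cov}(V\mid\sqrt tV+G)$. The expected number of eigenvalues of $A_t$ exceeding $3$ is at most $Ck\exp(-t^{-\alpha})$.*

The compactly supported case implies the general one by truncation, because $A_t$ then converges in distribution. Fact 2 is used only for the second bound of Theorem 1 and for Corollary 2.

**Fact 3** (Guo, Shamai and Verdú (2005); Payaró and Palomar (2009); Verdú (2010))**.** *For any $V$ with a finite second moment, define $A_t$ as above and put $m(t)=\mathrm E\,\mathrm{tr}A_t$. Then*

$$
I(V;\sqrt TV+G)=\frac12\int_0^Tm(t)\,dt.
$$

*If $V$ has all moments, then $m'(t)=-\mathrm E\,\mathrm{tr}A_t^2$. Let $m_Q(t)$ be the mean squared error of the posterior mean computed from another prior $Q$ with a finite second moment. Then $\frac12\int_0^1(m_Q-m)\,dt$ is the Kullback–Leibler divergence of the true law of $V+G$ from its law under $Q$.*

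### S2. Three lemmas

The first lemma is a form of the Wasserstein continuity of entropy (Polyanskiy and Wu (2016)), with an estimation error in place of the dimension.

**Lemma 1.** *Let $A$ and $A'$ be jointly distributed with finite second moments. Put $\Delta^2=\mathrm E\|A'-A\|^2$ and $v=\mathrm E\|A-\mathrm E(A\mid A+G)\|^2$. Then*

$$
h(A'+G)\le h(A+G)+\sqrt v\,\Delta+\Delta^2/2.
$$

**Proof.** Let $e^{-\psi}$ be the density of $A+G$. Differentiation gives

$$
\nabla\psi(y)=y-\mathrm E(A\mid A+G=y),\qquad \nabla^2\psi(y)=I-\mathrm{Cov}(A\mid A+G=y)\preceq I.
$$

By Gibbs' inequality and Taylor's theorem,

$$
h(A'+G)\le\mathrm E\psi(A'+G)\le h(A+G)+\mathrm E\langle\nabla\psi(A+G),A'-A\rangle+\Delta^2/2.
$$

Now $\nabla\psi(A+G)=G+A-\mathrm E(A\mid A+G)$, and $G$ is independent of $A'-A$. The Cauchy–Schwarz inequality completes the proof. ∎

The second lemma is the main step. It says that adding a little noise to a log-concave vector raises its entropy only a little. A second, noisily observed block enters through its variance and not through its dimension. For related polynomial covering estimates for isotropic bodies, see Giannopoulos and Milman (2014).

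**Lemma 2** (Smoothing Inequality)**.** *Let $(Z,\xi)$ be centered and jointly log-concave, with $Z\in\mathbb R^N$ isotropic. Put $M=N+\mathrm E\|\xi\|^2$ and $F(\eta)=h(Z+\eta G,\ \xi+G')$. Then*

$$
F(\eta)\le F(0)+CM\sqrt\eta,\qquad 0<\eta\le1.\tag{S.1}
$$

*Consequently, if $Z=(V,U)$ with $V\in\mathbb R^k$, then*

$$
h(V\mid U,\xi+G')\ge\frac k2\log(2\pi e)-2k\log\frac Mk-Ck.\tag{S.2}
$$

*Either of $U$ and $\xi$ may be absent.*

**Proof.** Fix $\eta\in(0,1]$. Put $L=\lceil1/\eta\rceil$, $\theta=\eta\sqrt L$ and $\omega=\theta/(1+\theta)$, so that $\omega\le\theta\le\sqrt{2\eta}$. Let $(\bar Z,\bar\xi)$ be the average of $L$ further independent copies of $(Z,\xi)$. Write $S_L=\sqrt L\,\bar Z$ and $\xi_\omega=(1-\omega)\xi+\omega\bar\xi$.

*Step 1: adding $\eta S_L$ costs little.* We use an argument of Cover and Zhang (1994). The vector $(Z+\eta G,\xi+G')$ has a density $e^{-\psi}$ with $\psi$ convex. The vector

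$$
\big((1-\omega)Z+\omega\bar Z+\eta G,\ \xi_\omega+G'\big)
$$

is a convex combination of $L+1$ vectors with that density, all built from the same $(G,G')$. By Gibbs' inequality and the convexity of $\psi$, its entropy is at most $F(\eta)$.

Multiply its first block by $1+\theta$. This adds at most $N\theta$ to the entropy and turns the block into $Z+\eta S_L+(1+\theta)\eta G$. Removing independent noise cannot increase entropy, so

$$
h(Z+\eta S_L+\eta G,\ \xi_\omega+G')\le F(\eta)+N\theta.\tag{S.3}
$$

*Step 2: replacing $S_L$ by a normal vector.* Couple $S_L$ with $G''$ as in Fact 1, independently of $(Z,\xi,G,G')$. Set

$$
A=(Z/\eta+S_L,\ \xi_\omega),\qquad A'=(Z/\eta+G'',\ \xi).
$$

Then $\mathrm E\|A'-A\|^2\le CN/L+2\omega^2\mathrm E\|\xi\|^2\le CM\eta$. Estimating the first block of $A$ by its noisy observation, and the second by zero, shows that $v\le N+\mathrm E\|\xi_\omega\|^2\le M$ in Lemma 1.

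Apply Lemma 1 and multiply the first block by $\eta$ on both sides. Since $\eta(G''+G)$ has the law of $\sqrt2\eta G$, inequality (S.3) gives

$$
F(\sqrt2\eta)\le F(\eta)+CM\sqrt\eta.
$$

*Step 3: summing over scales.* Applying this at $\eta2^{-j/2}$ for $j=1,\ldots,i$ yields $F(\eta)\le F(\eta2^{-i/2})+CM\sqrt\eta$. Relative entropy to the standard normal law is weakly lower semicontinuous, and the second moments converge as the noise vanishes. Hence $\limsup_{\eta\to0}F(\eta)\le F(0)$, which proves (S.1). Here $F(0)$ is finite, being the entropy of a nondegenerate log-concave vector.

*Step 4: the conditional entropy.* Write $Y'=\xi+G'$, and let $G_1$ be the first $k$ coordinates of $G$. Removing the noise from $U$ gives

$$
F(\eta)\ge h(U,Y')+h(V+\eta G_1\mid U,Y')\ge h(U,Y')+\frac k2\log(2\pi e\eta^2).
$$

Also, $F(0)=h(U,Y')+h(V\mid U,Y')$. Taking $\eta=(k/M)^2$ in (S.1) proves (S.2). ∎

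With $U$ and $\xi$ absent, (S.2) is the entropic form of the slicing theorem (Bobkov and Madiman (2011)). That thin-shell bounds imply slicing is due to Eldan and Klartag (2011). Using slicing alone in the proof below would give an efficiency of $ce^{-C\rho}$. The logarithm in (S.2) is what yields polynomial decay and convergence to one.

**Lemma 3.** *Let $V\in\mathbb R^k$ be isotropic and log-concave, and let $Y$ be any random element with $I(V;Y)\le I_0$, where $I_0>0$. Then*

$$
\mathrm E\|\mathrm E(V\mid Y)\|^2\le CI_0\log^{1/\alpha}(e+k/I_0).
$$

**Proof.** Write $O_t=\sqrt tV+G$, $A_t=\mathrm{Cov}(V\mid O_t)$ and $\tilde A_t=\mathrm{Cov}(V\mid O_t,Y)$. The matrix $D_t=A_t-\mathrm E(\tilde A_t\mid O_t)$ satisfies $0\preceq D_t\preceq A_t$. Put $\phi(t)=\mathrm E\,\mathrm{tr}D_t$, so that $\phi(0)=\mathrm E\|\mathrm E(V\mid Y)\|^2$.

Apply Fact 3 with and without conditioning on $Y$. This gives

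$$
\int_0^T\phi(t)\,dt=2\{I(V;O_T)-I(V;O_T\mid Y)\}=2I(Y;O_T)\le2I_0.
$$

With Jensen's inequality, it also gives

$$
\phi'(t)=\mathrm E\,\mathrm{tr}(\tilde A_t^2-A_t^2)\ge\mathrm E\,\mathrm{tr}\{(A_t-D_t)^2-A_t^2\}\ge-2\mathrm E\,\mathrm{tr}(A_tD_t).
$$

The Brascamp–Lieb inequality gives $A_t\preceq I/t$. In an eigenbasis of $A_t$, we therefore have

$$
\mathrm{tr}(A_tD_t)\le3\,\mathrm{tr}D_t+t^{-2}\,\#\{\text{eigenvalues of }A_t\text{ exceeding }3\}.
$$

By Fact 2, for $0<t\le T\le1$,

$$
\phi'(t)\ge-6\phi(t)-Ck\exp(-T^{-\alpha}/2).
$$

It follows that $\phi(0)\le e^6\phi(t)+Ck\exp(-T^{-\alpha}/2)$. Average over $t\in(0,T)$ and choose $T=\{2\log(e+k/I_0)\}^{-1/\alpha}$. ∎

### S3. Proofs for Section 2

**Proof of Theorem 1.** *Canonical form.* The quantities $\mathrm{eff}$, $d$ and $r$ are invariant under affine reparametrization of $\beta$, with $W$ transformed accordingly. Take a singular value decomposition of $X\Lambda^{1/2}/\sigma$, and add or discard observations of pure noise. We may then assume that $\beta$ is isotropic and that

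$$
Y_i=\sqrt{\gamma_i}\,\beta_i+\varepsilon_i\quad(i\le p),\qquad K=\mathrm{diag}\Big(\frac1{1+\gamma_i}\Big),\qquad d=\sum_i\frac{\gamma_i}{1+\gamma_i}.
$$

Let $\mathcal S=\{i:\gamma_i>1\}$, $\mathcal T=\mathcal S^c$ and $m=|\mathcal S|$. Then

$$
m+\sum_{i\in\mathcal T}\gamma_i\le2d.\tag{S.4}
$$

For $i\in\mathcal S$, define

$$
U_i=\frac{\sqrt{\gamma_i}\beta_i+\varepsilon_i}{\sqrt{1+\gamma_i}},\qquad e_i=\frac{\beta_i-\sqrt{\gamma_i}\varepsilon_i}{\sqrt{1+\gamma_i}}=\sqrt{1+\gamma_i}\,\beta_i-\sqrt{\gamma_i}\,U_i.
$$

For $i\in\mathcal T$, define $e_i=\beta_i$ and $\xi_i=\sqrt{\gamma_i}\beta_i$. The vector $(e,U)$ is an orthogonal transformation of $(\beta,\varepsilon_{\mathcal S})$, so it is isotropic. The vector $(e,U,\xi)$ is log-concave and independent of $\varepsilon_{\mathcal T}$. The data are equivalent to $(U,\xi+\varepsilon_{\mathcal T})$.

*Reduction to a subspace.* Put $k=\lfloor r\rfloor$, so that $r/2\le k\le r$. Let $\tilde B=K^{-1/2}BK^{-1/2}$. In an eigenbasis of $\tilde B$, the diagonal entries of $K^{1/2}WK^{1/2}/\mathrm{tr}(WK)$ are nonnegative, sum to one, and are at most $1/k$. Hence $\mathrm{eff}$ is at least the average of the $k$ smallest eigenvalues of $\tilde B$.

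The vector $K^{-1/2}\beta$ equals $De$ plus a function of $Y$, where $D\succeq I$ is diagonal. Thus $\tilde B=DB'D$ with $B'=\mathrm E\,\mathrm{Cov}(e\mid Y)$. This matrix has the same eigenvalues as $B'^{1/2}D^2B'^{1/2}$, which dominates $B'$. Let $V\in\mathbb R^k$ be the coordinates of $e$ along the $k$ lowest eigenvectors of $B'$. Then $(V,U)$ is isotropic, and

$$
\mathrm{eff}\ge\frac1k\mathrm E\|V-\mathrm E(V\mid Y)\|^2=1-\frac1k\mathrm E\|\mathrm E(V\mid Y)\|^2.\tag{S.5}
$$

*First bound.* The normal law maximizes entropy for a given second moment, so

$$
\frac1k\mathrm E\|V-\mathrm E(V\mid Y)\|^2\ge\frac1{2\pi e}\exp\{2h(V\mid Y)/k\}.\tag{S.6}
$$

Apply (S.2), in which $M\le k+2d$ by (S.4). We obtain $\mathrm{eff}\ge c(1+2d/k)^{-4}$. Since $d/k\le2\rho$, the first bound follows.

*Second bound.* If $m\ge1$, apply (S.2) without $\xi$ and with the roles of $U$ and $V$ exchanged. Since $h(U)\le(m/2)\log(2\pi e)$,

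$$
I(V;U)\le2m\log(1+k/m)+Cm.
$$

The right side increases with $m$, and $m\le2d$. Moreover,

$$
I(V;Y_{\mathcal T}\mid U)\le I(\beta,\varepsilon_{\mathcal S};Y_{\mathcal T})\le\frac12\sum_{i\in\mathcal T}\gamma_i\le d.
$$

Thus $I(V;Y)\le Cd\log(e+k/d)$, and this also holds if $m=0$. Lemma 3 gives

$$
\mathrm E\|\mathrm E(V\mid Y)\|^2\le Cd\log^{1+1/\alpha}(e+k/d).
$$

Substitute this in (S.5) and use $\rho\le d/k\le2\rho$. ∎

**Proof of Corollary 1.** Take $W=J$. Then $\mathrm{tr}(WK)=d$ and $K^{1/2}JK^{1/2}\preceq I$, so $r\ge d$ and $\rho\le1$. ∎

**Proof of Corollary 2.** Let $\Lambda_0$ be the diagonal part of $\Lambda$. Then $\Lambda_0^{-1}\preceq\kappa\Lambda^{-1}\preceq\kappa K^{-1}$, and

$$
\sum_j(1-K_{jj}/\Lambda_{jj})\le\kappa\,\mathrm{tr}\{\Lambda^{-1}(\Lambda-K)\}=\kappa d.
$$

So at most $2\kappa d$ indices have $K_{jj}<\Lambda_{jj}/2$.

Let $\mathcal E$ be the set of the remaining indices that are counted in the corollary, and suppose it is nonempty. Take $W$ diagonal, with entries $1/K_{jj}$ on $\mathcal E$ and zero elsewhere. Then $\mathrm{tr}(WK)=|\mathcal E|$ and $W\preceq2\kappa K^{-1}$, so $\rho\le2\kappa d/|\mathcal E|$. Also, $\mathrm{eff}\le1-\delta$. The second bound of Theorem 1 forces $\rho\ge c\delta/\log^C(e/\delta)$, which gives the required bound on $|\mathcal E|$. ∎

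**Proof of Proposition 1.** Use the prior (1.1) with $n=m$, observe $\beta_1,\ldots,\beta_m$, and put the loss on $\beta_0$. Then $r=1$ and $d\le m$. The coefficient $\beta_0$ has a gamma law with shape $m+1$, and by symmetry it is uncorrelated with the others. Its PMS risk is therefore $m+1$. Given the others, $\beta_0-\|(\beta_1,\ldots,\beta_m)\|$ is standard exponential. The Bayes risk is thus at least one, and the estimator $\|Y\|+1$ shows that it tends to one as $\sigma\to0$.

For the second claim, take $n=1$ in (1.1), and append $m-1$ independent, unobserved $\mathrm N(0,2)$ coefficients. Put the loss on these and on $\beta_0$. Then $r=m$, $d\le1$, and the efficiency tends to $(2m-1)/(2m)$. ∎

**Corollary 1 implies slicing.** Let $Z\in\mathbb R^p$ be log-concave with $h(Z)=0$. By the reverse entropy power inequality of Bobkov and Madiman (2012), we have $h(Z+G)\le Cp$ after a volume-preserving linear map of $Z$. Corollary 1 and Fact 3 give

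$$
h(Z+G)-h(G)\ge c\log\det\{I+\mathrm{Cov}(Z)\}.
$$

Hence $\det\mathrm{Cov}(Z)\le C^p$, which is the entropic form of the slicing theorem.

### S4. Proofs for Section 3

**Proof of Theorem 2.** Reparametrize so that $\Sigma=I$, $\mu=0$ and $\Lambda=\mathrm{diag}(\lambda_1\ge\cdots\ge\lambda_p)$. Write $T_k=\sum_{j>k}\lambda_j$.

Given $X$, let $\kappa_1\ge\cdots\ge\kappa_p$ be the eigenvalues of $K$. For $u>0$, put $q=\sum_j\min(1,\kappa_j/u)$. The matrix $W=\min(I,uK^{-1})$, defined spectrally, satisfies $W\preceq I$, $\mathrm{tr}(WK)=uq$ and $r\ge q$. By Theorem 1,

$$
\mathrm{tr}B\ge c\,u\,q^5/(q+d)^4.\tag{S.7}
$$

First take $u=\sigma^2/n$, so that $\mathrm EJ=I/u$, and put $q_0=\sum_j\min(1,\lambda_j/u)$. Since $d$ is concave in $J$, we have $\mathrm Ed\le q_0$. Also, $uq\ge\mathrm{tr}(\Lambda^{-1}+J+I/u)^{-1}$, and the right side is convex in $J$, so $\mathrm Eq\ge q_0/3$. Hölder's inequality and (S.7) give

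$$
R_n^{\rm B}\ge cu\frac{(\mathrm Eq)^5}{(\mathrm Eq+\mathrm Ed)^4}\ge c\sum_j\min(\lambda_j,\sigma^2/n).\tag{S.8}
$$

Next suppose $p>n+l$, and take $u=\kappa_l$. Then $q\ge l$ and $d\le n$. The matrix $\Lambda-K$ has rank at most $n$, so $\kappa_j\ge\lambda_{j+n}$ and $uq\ge T_{n+l}$. Hence

$$
R_n^{\rm B}\ge c(l/n)^4T_{n+l}.\tag{S.9}
$$

This is trivial if $p\le n+l$.

Let $k=\min(n+l,\#\{j:\lambda_j\ge\sigma^2/n\})$. By (S.8) and (S.9),

$$
T_k+k\sigma^2/n\le C(n/l)^4R_n^{\rm B}.
$$

With $N=n+2l+1$ observations, fit the first $k$ coefficients by least squares and set the others to zero. Given $\beta$, the omitted predictors act as independent normal noise. By the formula for the mean of an inverse Wishart matrix, the risk is

$$
T_k+\frac{k(\sigma^2+T_k)}{N-k-1}\le\frac{3n}l\Big(T_k+\frac{k\sigma^2}n\Big).
$$

Given the design, PMS has the smallest risk among estimators affine in $Y$. It therefore does at least as well. ∎

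**Proof of Theorem 3.** Put $\Gamma=X\Lambda X^{\mathrm T}/\sigma^2$ and $\hat\Gamma=X\hat\Lambda X^{\mathrm T}/\sigma^2$. Then $\hat\Gamma=m^{-1}\sum_{i\le m}v_iv_i^{\mathrm T}$, where the $v_i$ are independent copies of a centered log-concave vector with covariance $\Gamma$. The function $f(A)=\mathrm{tr}\{A(I+A)^{-1}\}$ is concave, and $f(\Gamma)=d$.

We have

$$
X(\hat\beta-\beta)/\sigma=(I+\hat\Gamma)^{-1}\{\hat\Gamma\varepsilon-X(\beta-\hat\mu)/\sigma\}.
$$

The conditional risk is therefore at most $\sigma^2\{f(\hat\Gamma)+2\zeta\}$, where $\zeta=\mathrm{tr}\{\Gamma(I+\hat\Gamma)^{-1}\}$. By concavity, $\mathrm Ef(\hat\Gamma)\le d$.

To bound $\zeta$, we use exchangeability as in Mourtada and Rosasco (2022). Let $v$ be a further independent copy, and put $q=v^{\mathrm T}(I+\hat\Gamma)^{-1}v/m$. The Sherman–Morrison formula gives

$$
\mathrm E\frac q{1+q}=\frac{\mathrm Ef(\hat\Gamma+vv^{\mathrm T}/m)}{m+1}\le\frac{f\{(1+1/m)\Gamma\}}{m+1}\le\frac dm.
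$$

Given $\hat\Gamma$, the mean of $q$ is $\zeta/m$, and its second moment is at most $C(\zeta/m)^2$ by Borell's lemma. By the Cauchy–Schwarz inequality,

$$
\mathrm E\Big(\frac q{1+q}\,\Big|\,\hat\Gamma\Big)\ge\frac{\zeta/m}{1+C\zeta/m}.
$$

Thus $\mathrm E\min(\zeta,m)\le Cd$. If $m\ge Cd/\delta$ with $C$ large enough, Markov's inequality gives $f(\hat\Gamma)+2\zeta\le Cd/\delta$ with probability at least $1-\delta$. Corollary 1 completes the proof. ∎

### S5. Proofs for Sections 4 and 5

**Proof of Theorem 4.** Let $P_z$ and $Q_z$ be the laws of $Y$ under $\pi_z$ and $\mathrm N(\mu_z,\Lambda_z)$. They have the same first two moments, so $\mathrm{KL}(P_z\|Q_z)=h(Q_z)-h(P_z)$.

In the canonical form of Section S3, $h(U,Y_{\mathcal T})\ge h(U)+h(\varepsilon_{\mathcal T})$. By (S.2), $h(U)\ge(m/2)\log(2\pi e)-Cm$. Hence, by (S.4),

$$
\mathrm{KL}(P_z\|Q_z)\le Cm+\frac12\sum_{i\in\mathcal T}\log(1+\gamma_i)\le Cd_z.
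$$

By joint convexity, the divergence between the two mixtures is at most $C\bar d$.

The statistic $\hat\beta_t$ is the posterior mean under the prior $\int\mathrm N(\mu_z,\Lambda_z)\,w(dz)$. Let $R_Q(t)$ be its prediction risk under $\pi$ at noise variance $\sigma^2/t$. Fact 3, applied to $X\beta/\sigma$, gives

$$
\int_0^1\{R_Q(t)-R(t)\}\,dt\le C\sigma^2\bar d.
$$

The integrand is nonnegative, and $R$ is nonincreasing. By Jensen's inequality,

$$
\mathrm E\|X(\tilde\beta-\beta)\|^2\le\frac1\epsilon\int_{1-\epsilon}^1R_Q(t)\,dt\le R(1-\epsilon)+\frac{C\sigma^2\bar d}\epsilon.
$$

Revealing $z$ cannot increase the Bayes risk, so Corollary 1 gives $c\sigma^2\bar d\le R(1)\le R(1-\epsilon)$. This proves (4.1).

For (4.2), note that an observation with noise variance $\sigma^2/(1-\epsilon)$ is equivalent, by sufficiency, to two conditionally independent observations with noise variances $\sigma^2/(1-2\epsilon)$ and $\sigma^2/\epsilon$. Apply any screening rule $\mathcal M$ of size at most $\ell$ to the first. Project the second onto the span of the retained columns. The prediction risk is at most $\mathrm E\|X\beta_{\mathcal M^c}\|^2+\ell\sigma^2/\epsilon$. Therefore,

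$$
R(1-\epsilon)\le a_2n\,\mathcal L(1-2\epsilon,\ell)+\ell\sigma^2/\epsilon.
$$

Let $\check\beta$ be the sparse minimizer that defines $\widehat{\mathcal M}$. Since $\beta$ is $s$-sparse,

$$
a_1n\|\beta_{\widehat{\mathcal M}^c}\|^2\le\|X(\check\beta-\beta)\|^2\le4\|X(\tilde\beta-\beta)\|^2.
$$

Combine these two displays with (4.1) and $\bar d\le s$. ∎

**Proof of Theorem 5.** Denote the data by $\mathcal D$. For the lower bound, supply in addition the observation $Y=J^{1/2}\beta+G$, which cannot increase the Bayes risk. The support of $\pi$ is convex, so it contains $\mathrm E(\beta\mid Y)$. By Condition C1,

$$
I(\beta;\mathcal D\mid Y)\le\mathrm E\,\mathrm{KL}(P_\beta\|P_{\mathrm E(\beta\mid Y)})\le\tfrac12\mathrm{tr}(JK)=d/2.
$$

Repeat the proof of Theorem 1 with $W=J$, now defining $B$ and $B'$ by conditioning on $(Y,\mathcal D)$. Inequalities (S.5) and (S.6) hold with this conditioning, and $k\ge d/2$. Since $V$ is a function of $(\beta,Y)$,

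$$
h(V\mid Y,\mathcal D)\ge h(V\mid Y)-d/2\ge h(V\mid Y)-k.
$$

This changes only the constant in the first bound. The Bayes risk is therefore at least $cd$.

For the upper bound, define

$$
H(u)^2=\|u-\beta\|_J^2+\|u-\mu\|_{\Lambda^{-1}}^2,
$$

and let $u_0$ minimize $H$. Write $H_0=H(u_0)$ and $H_1=H(\hat\beta^{\rm G})$. In canonical coordinates, $H_0^2=\sum_i\beta_i^2\gamma_i/(1+\gamma_i)$, so $\mathrm EH_0^2=d$. The score $g=\sum_i\{y_i-b'(x_i^{\mathrm T}\beta)\}x_i$ satisfies $\mathrm E(gg^{\mathrm T}\mid\beta)\preceq J$, so $\mathrm E\|g\|_K^2\le d$.

Compare the objective at $\hat\beta^{\rm G}$ and at $u_0$, expanding $b$ around each $x_i^{\mathrm T}\beta$. This gives

$$
\frac a2H_1^2\le\frac12H_0^2+g^{\mathrm T}(\hat\beta^{\rm G}-u_0)\le\frac12H_0^2+\|g\|_K(H_1+H_0),
$$

because $\|\hat\beta^{\rm G}-u_0\|_{K^{-1}}\le H_1+H_0$ by the triangle inequality. Hence

$$
H_1^2\le\frac4a\Big\{H_0^2+\Big(\frac12+\frac1a\Big)\|g\|_K^2\Big\}.
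$$

Taking expectations gives $\mathrm E\|\hat\beta^{\rm G}-\beta\|_J^2\le\mathrm EH_1^2\le10d/a^2$. ∎
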